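# A Dimension Threshold for Stochastic Residual Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Long introduced a quadratic stochastic residual for fully nonlinear parabolic equations, which cancels a Hessian penalty that biases first-order losses. We ask which penalty the correction leaves behind, and whether it can change the limit of global training. What remains is a third-derivative penalty whose weight is the time step. We prove that minimizers of the population loss converge for every uniformly parabolic equation with a regular solution if and only if the dimension satisfies $d\le3$. For the $p$th-power loss the condition is $2p\ge d+1$, half the Aleksandrov–Krylov exponent. In this range the loss alone controls local value, gradient and Hessian errors, without smallness, convexity or any bound on the outputs. Outside it, we construct a smooth convex equation with arbitrarily small sources for which all near-minimizers keep a fixed Hessian error as the time step vanishes. The cause is a second solution, singular at a Cantor set of times, that pays a smaller penalty than the classical one.

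**Key words.** stochastic residual methods, fully nonlinear parabolic equations, implicit regularization, maximum principle, singular solutions

**MSC codes.** 65M12, 65M75, 35K55, 35B50, 68T07

## 1. Introduction

Neural solvers for parabolic equations minimize a residual over sampled points. Physics-informed neural networks (PINNs) use the differential residual [19], while methods based on backward stochastic differential equations use increments along a diffusion [10]. A one-step increment loss also measures the fluctuation of the increment. For first-order residuals this adds a Hessian penalty that survives as the time step $h$ tends to zero; see Park and Tu [18] and Zhao and Long [23, Proposition 3.1]. Zhao and Long remove it by subtracting the quadratic Taylor increment.

Their error analysis has two inputs. A regularity budget, imposed on the outputs, links the discrete loss to the PINN loss. The stability estimates of [16] then bound the error. These estimates require either a small Hessian perturbation of a linear operator or a common $C^{1+\gamma/2,2+\gamma}$ bound on the outputs. Convergence proofs for PINNs can likewise rely on an explicit Hölder penalty [20]. None of these results describes an unconstrained minimizer for a general uniformly parabolic equation.

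Residual minimization is known to fail in other settings. For Hamilton–Jacobi–Bellman equations with superlinear gradient terms, stability requires an exponent that grows with the dimension [21]. For first-order equations, a small residual need not identify the viscosity or entropy solution [7, 11]. In those examples the intended solution either ties with its competitors or is not smooth.

We ask whether the fluctuation left by the quadratic correction decides what global training converges to. Although it vanishes on each fixed smooth function as $h\to0$, the answer is yes. Section 2 fixes the setting, and the results are the following.

*(i) Implicit regularity.* Section 3.2 shows that the loss, divided by its natural size, controls three derivatives of a reconstruction of the output. The idea of recovering Sobolev norms from Taylor remainders comes from [3, 2]. Here it is applied to a remainder that couples two layers through a nonlinear driver.

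*(ii) Convergence for $2p\ge d+1$.* Section 3.3 proves an a posteriori bound for the $p$th-power loss, with arbitrary ellipticity ratio and no relation between the equation and the sampling law. The squared loss in dimension three is an endpoint case. It uses the improvement of Krylov's maximum principle [14] that originates with Fabes and Stroock [8]; see [5, 12].

*(iii) Failure for $2p<d+1$.* Section 3.4 gives problems with smooth solutions in which accurate outputs lose to inaccurate ones by any prescribed factor. The competitors come from a singular solution constructed in Appendix A. It starts from the radial cusps of Gilbarg and Serrin [9]. Stationary cusps have square-integrable third derivatives only when $d\ge5$, and we reach the sharp threshold by allowing the cusp only at a Cantor set of times. The closest result we know is that of Dong and Li [6], who prove sharpness of Krylov's exponent for linear equations with measurable coefficients in one dimension.

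All statements concern population losses under exact sampling.

## 2. Problem setting and stochastic residuals

We follow the notation of [23]. Thus $D=D_x$, $J^2v=(v,Dv,D^2v)$, tensor norms are Frobenius norms, and $|j|=|z|+|\pi|+|\Gamma|$ for $j=(z,\pi,\Gamma)$. The problem is

$$
\mathcal R(u^\star):=\partial_tu^\star+\mathscr H(t,x,J^2u^\star)=0\ \text{ on }(0,T)\times\mathbb R^d,\qquad u^\star(T)=g. \tag{2.1}
$$

Samples come from $dX_t=b(t,X_t)\,dt+a(t,X_t)^{1/2}dW_t$, with marginals $\mu_t$ and an arbitrary initial law.

**Assumption 2.1 (Sampling).** The coefficients $a,b$ are bounded, Lipschitz in $x$ and $\frac12$-Hölder in $t$. The matrix $a$ is symmetric and uniformly positive definite.

**Assumption 2.2 (Equation).** There are $K,L>0$ and $0<\lambda\le\Lambda$ such that $|\mathscr H(t,x,j)|\le K(1+|j|)$,

$$
|\mathscr H(t,x,j)-\mathscr H(s,y,\tilde j)|\le L\big[|j-\tilde j|+(1+|j|+|\tilde j|)(|x-y|+|t-s|^{1/2})\big],
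$$

and, for $P\succeq0$,

$$
\lambda\operatorname{tr}P\le\mathscr H(t,x,z,\pi,\Gamma+P)-\mathscr H(t,x,z,\pi,\Gamma)\le\Lambda\operatorname{tr}P .
$$

Problem (2.1) has a solution $u^\star\in C_b^3([0,T]\times\mathbb R^d)$.

Let $h=T/N\le1$, $t_i=ih$, $X_i=X_{t_i}$ and $\Delta X_i=X_{i+1}-X_i$. Since $a$ is Lipschitz, the generator has divergence form with bounded drift, and Aronson's two-sided Gaussian bounds apply [1]. Hence $\mathbb E|\Delta X_i|^m\le C_mh^{m/2}$ for all $m\ge1$. For $t_i\ge\tau>0$, the joint density $\rho_i$ of $(X_i,\Delta X_i/\sqrt h)$ satisfies

$$
C_\tau^{-1}e^{-C_\tau|x|^2}\mathbf 1_{\{|y|\le1\}}\le\rho_i(x,y)\le C_\tau e^{-|y|^2/C_\tau}. \tag{2.2}
$$

We use no other property of the sampling law.

### 2.1. Outputs and losses

Fix $1<p<\infty$ and an endpoint weight $\varpi\in[0,1]$. An *output* is a sequence $V=(V_0,\dots,V_N)$ with $V_i\in C^2(\mathbb R^d)$, $J^2V_i\in L^p(\mu_{t_i})$ and $V_N=g$. Put $H_i(x)=\mathscr H(t_i,x,J^2V_i(x))$. The quadratic residual of [23] is $Z_i=z_i(X_i,\Delta X_i)$, where

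$$
\begin{aligned}
z_i(x,y)={}&V_{i+1}(x+y)-V_i(x)-DV_i(x)\cdot y-\tfrac12D^2V_i(x):yy^\top\\
&+h(1-\varpi)H_i(x)+h\varpi H_{i+1}(x+y).
\end{aligned}\tag{2.3}
$$

Define the global loss and its normalization by

$$
\mathcal L_h(V)=\frac1N\sum_{i<N}\mathbb E|Z_i/h|^p,\qquad \mathcal E_h(V)=h^{-1/2}\mathcal L_h(V)^{1/p}. \tag{2.4}
$$

For $p=2$, $\mathcal L_h$ is the global training loss of [23] with an exact hard terminal. Let $\mathcal E_h^*$ be the infimum of $\mathcal E_h$ over all outputs. For $\Theta\ge1$, an output is a *$\Theta$-minimizer* if

$$
\mathcal E_h(V)\le\Theta(\mathcal E_h^*+1). \tag{2.5}
$$

**Remark 2.3.** The infimum is unchanged if outputs are restricted to the form $(t/T)g+(1-t/T)\mathcal N$, with $\mathcal N$ a tanh network with two hidden layers. Indeed, for fixed $h$ the loss is continuous in the norms $\|J^2V_i\|_{L^p(\mu_{t_i})}$. Cutoff and mollification therefore reduce the infimum to $\mathcal N\in C_c^\infty(\mathbb R^{d+1})$. Such functions are limits of these networks in $C_b^3$ [23, proof of Theorem 4.4]. In particular, network $\Theta$-minimizers exist.

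### 2.2. The penalty left by the correction

If the layers are slices of a solution $v$, then $H_i=-v_t(t_i)$. Thus $z_i(x,y)=\mathcal Z_hv(t_i,x,y)$, where

$$
\begin{aligned}
\mathcal Z_hv(t,x,y)={}&v(t,x+y)-v(t,x)-Dv(t,x)\cdot y-\tfrac12D^2v(t,x):yy^\top\\
&+\int_0^h\big[v_t(t+r,x+y)-(1-\varpi)v_t(t,x)-\varpi v_t(t+h,x+y)\big]dr .
\end{aligned}
$$

This operator is linear and does not involve the equation. For $1\le m\le\infty$, Taylor's formula and Minkowski's inequality give

$$
\|\mathcal Z_hv(\cdot,\cdot,y)\|_{L^m}\le|y|^3\|D^3v\|_{L^m}+h|y|\,\|Dv_t\|_{L^m}+h\,\omega_m(v,h), \tag{2.6}
$$

where $\omega_m(v,h)=\sup_{0\le r\le h}\|v_t(\cdot+r,\cdot)-v_t\|_{L^m}$. Taking $m=\infty$ shows that $\mathcal E_h(u^\star)\le C$. Hence $\mathcal E_h$ is bounded along every family of $\Theta$-minimizers.

For smooth solutions with bounded derivatives,

$$
\mathcal Z_hv=\tfrac16D^3v[y,y,y]+(1-\varpi)h\,Dv_t\cdot y+O(h^2+|y|^4).
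$$

With Brownian sampling and $p=2$, orthogonality of Hermite polynomials then yields

$$
\lim_{h\to0}\frac{\mathcal L_h(v)}h=\frac1T\int_0^T\mathbb E\Big[\tfrac16|D^3v|^2+\big|\tfrac12D\Delta v+(1-\varpi)Dv_t\big|^2\Big](t,X_t)\,dt .
$$

The proofs do not use this formula, but it explains the results. Training compares the solutions that have three Sobolev derivatives, and the outcome depends on whether there is more than one.

## 3. Population error analysis

Assumption 2.1 holds throughout. All constants may depend on $d,p,T$ and the sampling law. We write $B_R=B(0,R)$ and $Q_*=(T/4,3T/4)\times B_1$. The space $W^{1,2}_p$ consists of functions with $v,v_t,Dv,D^2v\in L^p$. For $Q=I\times B_R$, the grid norm is

$$
\|f\|_{h,Q}^p=h\sum_{t_i\in I}\int_{B_R}|f_i|^p\,dx ,
$$

where $f_i=f(t_i,\cdot)$ for a space–time function. Finally, $\mathcal M^+_{\lambda,\Lambda}(\Gamma)=\sup\{A:\Gamma\mid\lambda I\preceq A\preceq\Lambda I\}$.

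### 3.1. Main results

At and above the threshold, the loss alone bounds the error.

**Theorem 3.1 (Output bound).** *Let $2p\ge d+1$, let Assumption 2.2 hold, and let $Q=[\tau,T]\times B_R$ with $0<\tau<T$. There are $C,\theta,h_0>0$, depending on $Q$ and the equation, such that for $h\le h_0$ every output satisfies*

$$
\|J^2(V-u^\star)\|_{h,Q}\le Ch^\theta\big(1+\mathcal E_h(V)\big). \tag{3.1}
$$

Below the threshold we use the following nonlinearity. For $\Lambda\ge1$, fix a smooth convex $\Phi:\mathbb R\to\mathbb R$ with $\Phi(e)=e/2$ for $e\le1$ and $\Phi'(e)=\Lambda$ for $e\ge2$. Set $F_\Lambda(\Gamma)=\operatorname{tr}\Phi(\Gamma)$. This function is smooth, convex and rotation invariant. It equals $\frac12\operatorname{tr}\Gamma$ when $\Gamma\preceq I$, and

$$
\tfrac12I\preceq F_\Lambda'(\Gamma)=\Phi'(\Gamma)\preceq\Lambda I,\qquad \mathcal M^+_{1/2,\Lambda}-2d\Lambda\le F_\Lambda\le\mathcal M^+_{1/2,\Lambda}. \tag{3.2}
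$$

**Theorem 3.2 (Failure of global training).** *Let $2p<d+1$ and $\Theta\ge1$. There are $\Lambda\ge1$, $c>0$ and a sequence $f_n\in C_c^\infty(Q_*)$ such that the problems*

$$
u_t+F_\Lambda(D^2u)+f_n=0,\qquad u(T)=0, \tag{3.3}
$$

*satisfy Assumption 2.2 and have the following properties.*

1. *The solution $u_n^\star\in C_b^\infty$ also solves $u_t+\frac12\Delta u+f_n=0$, and $\|f_n\|_\infty+\|J^2u_n^\star\|_\infty\to0$.*
2. *For each fixed $n$, every family $V^h$ of $\Theta$-minimizers satisfies*

$$
\liminf_{h\to0}\|D^2(V^h-u_n^\star)\|_{h,Q_*}\ge c,\qquad\liminf_{h\to0}\|V^h-u_n^\star\|_{h,Q_*}>0. \tag{3.4}
$$

Since $c$ does not depend on $n$, the relative Hessian error can be made arbitrarily large. This happens although the equation is the linear heat equation in a $C^2$ neighborhood of its solution. Together with the bound on $\mathcal E_h^*$ from Section 2.2, the theorems give the threshold.

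**Corollary 3.3.** *Fix $\Theta\ge1$. All families of $\Theta$-minimizers converge to $u^\star$ in the local grid norms, for all problems satisfying Assumption 2.2, if and only if $2p\ge d+1$. For the squared loss this means $d\le3$.*

Theorem 3.2 rests on a nonzero solution with zero data.

**Proposition 3.4 (Singular solution).** *Let $2p<d+1$. For all sufficiently large $\Lambda$ there are a compact null set $\mathcal C\subset[T/3,2T/3]$ and a bounded, uniformly continuous function $w$ on $\mathbb R^{d+1}$ with the following properties. Here $S=\mathcal C\times\{0\}$.*

1. *On $\{t\ge0\}\setminus S$, $w$ is smooth and $w_t+F_\Lambda(D^2w)=0$. Each derivative is bounded on $\{t\ge0\}$ outside any neighborhood of $S$, and $w=0$ for $t\ge2T/3$.*
2. *$w\in W^{1,2}_{2p}(Q_*)$ and $Dw\in W^{1,2}_p(Q_*)$.*
3. *At some point of $Q_*\setminus S$, $D^2w$ has an eigenvalue greater than $2$.*

The proof is in Appendix A.

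**Remark 3.5 (Comparison with PINNs).** Let $d\ge2$ and $1\le q<d+1$, and apply the proposition with $q\le2p<d+1$. Mollifications of $w$ vanish at $T$, and their $q$th-power PINN losses tend to zero. They converge to $w\ne0$, whereas $u^\star=0$. So the differential residual needs at least the exponent $d+1$ for all minimizing sequences to converge. For $\Theta$-minimizers of the stochastic loss, half of it suffices. In ten dimensions, for example, $p=6$ is enough.

### 3.2. Implicit regularity of the outputs

Put $\varepsilon=\sqrt h$. Fix $\eta\in C_c^\infty(B_1)$ with integral one and vanishing moments of orders one and two, and set $\bar v(x)=\int v(x+\varepsilon y)\eta(y)\,dy$. The *reconstruction* $U$ of an output is the function that equals $\bar V_i$ at $t_i$ and is affine in $t$ between nodes.

**Proposition 3.6.** *Let Assumption 2.2 hold and let $0<\tau<T$. For all sufficiently small $h$, all outputs and all $R\ge1$, the following bounds hold in $L^p((\tau,T)\times B_R)$:*

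$$
\|J^2U\|+\|D^3U\|+\|U_t\|\le Ce^{CR^2}\big(1+\mathcal E_h(V)\big), \tag{3.5}
$$

$$
\|DU_t\|+\|D\mathcal R(U)\|+h^{-1/2}\|\mathcal R(U)\|\le Ce^{CR^2}\big(1+\mathcal E_h(V)\big). \tag{3.6}
$$

*In (3.5), $C$ depends only on $\tau$, $K$ and $\|g\|_{C^3_b}$. In (3.6) it also depends on $L$. Moreover,*

$$
\|D^3U\|_{L^p(Q_*)}\le C_1\mathcal E_h(V), \tag{3.7}
$$

*with $C_1$ independent of the equation.*

*Proof.* Write $\|\cdot\|_{B_R}$ for the norm of $L^p(B_R)$. Taylor's formula and differentiation of the kernel give, for $0\le k\le m\le3$,

$$
\|D^k(v-\bar v)\|_{B_R}\le C\varepsilon^{m-k}\|D^mv\|_{B_{R+1}},\qquad\|D^m\bar v\|_{B_R}\le C\varepsilon^{k-m}\|D^kv\|_{B_{R+1}}. \tag{3.8}
$$

For $i<N$, let $\zeta_i(x)=\varepsilon^{-3}\big(\int_{B_1}|z_i(x,\varepsilon y)|^pdy\big)^{1/p}$. Let $\zeta_N$ be the constant $\|D^3g\|_\infty$. By (2.2),

$$
h\sum_{\tau/2\le t_i<T}\|\zeta_i\|_{B_R}^p\le Ce^{CR^2}\mathcal E_h(V)^p. \tag{3.9}
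$$

*Third derivatives.* Set $Y_i=V_{i+1}+h\varpi H_{i+1}$. By (2.3), $z_i(x,y)$ is $Y_i(x+y)$ minus a quadratic polynomial in $y$. Integrate $z_i(x,\varepsilon y)$ against $(-\varepsilon)^{-k}D^k\eta(y)$ for $k=0,\dots,3$. The first term gives $D^k\bar Y_i(x)$, and the polynomial gives its $k$th derivative at zero. Therefore

$$
\begin{gathered}
|\bar Y_i-V_i+h(1-\varpi)H_i|\le C\varepsilon^3\zeta_i,\qquad|D^3\bar Y_i|\le C\zeta_i,\\
|D^k(\bar Y_i-V_i)|\le C\varepsilon^{3-k}\zeta_i\qquad(k=1,2).
\end{gathered}\tag{3.10}
$$

Split $V_i=\bar Y_i+(V_i-\bar Y_i)$. Apply (3.8), using three derivatives of the first part and two of the second. This gives

$$
\|D^3\bar V_i\|_{B_R}+\sum_{k=0}^2\varepsilon^{k-3}\|D^k(V_i-\bar V_i)\|_{B_R}\le C\|\zeta_i\|_{B_{R+1}}. \tag{3.11}
$$

For $i=N$ the same bound follows directly from (3.8). We have not yet used any property of $\mathscr H$. For small $h$, the terminal layer does not affect $U$ on $Q_*$, so (3.9) and (3.11) prove (3.7).

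*Lower-order terms.* We have $\bar Y_i=\bar V_{i+1}+h\varpi\bar H_{i+1}$. Replace $V_i$ by $\bar V_i$ in (3.10), using (3.11), and divide by $h$. On $(t_i,t_{i+1})$ we obtain

$$
\varepsilon^{-1}\|U_t+\varpi\bar H_{i+1}+(1-\varpi)H_i\|_{B_R}+\|DU_t+\varpi D\bar H_{i+1}\|_{B_R}\le C\|\zeta_i\|_{B_{R+1}}. \tag{3.12}
$$

Set

$$
\Sigma_i(R)=\sum_{l=i}^{i+1}\big\|1+\zeta_l+|J^2\bar V_l|\big\|_{B_{R+2}} .
$$

The bound $|H_l|\le K(1+|J^2V_l|)$, with (3.11) and (3.12), gives $\|U_t\|_{B_R}\le C\Sigma_i(R)$.

Poincaré's inequality and the equivalence of norms on quadratic polynomials give

$$
\|J^2v\|_{B_R}\le CR^C\big(\|v\|_{B_1}+\|D^3v\|_{B_R}\big).
$$

Hence $n_i=\|\bar V_i\|_{B_1}$ satisfies

$$
n_i\le n_{i+1}+Ch\Sigma_i(1)\le n_{i+1}+Ch\sum_{l=i}^{i+1}\big(1+n_l+\|\zeta_l\|_{B_4}\big).
$$

For small $h$, the discrete Gronwall inequality and (3.9) yield $n_i\le C(1+\mathcal E_h(V))$ whenever $t_i\ge\tau/2$. Using the Poincaré bound once more,

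$$
\Big(h\sum_{\tau/2\le t_i<T}\Sigma_i(R)^p\Big)^{1/p}\le Ce^{CR^2}\big(1+\mathcal E_h(V)\big). \tag{3.13}
$$

This proves (3.5).

*The differential residual.* For $l\in\{i,i+1\}$, put $\widehat H_l=\mathscr H(t_l,\cdot,J^2\bar V_l)$. The Lipschitz condition and (3.11) imply

$$
\varepsilon^{-1}\|H_l-\widehat H_l\|_{B_{R+1}}+\|D\widehat H_l\|_{B_{R+1}}\le C\Sigma_i(R).
$$

By (3.8), it follows that $\varepsilon^{-1}\|\bar H_l-\widehat H_l\|_{B_R}+\|D\bar H_l\|_{B_R}\le C\Sigma_i(R)$. Thus (3.12) gives

$$
\varepsilon^{-1}\|U_t+\varpi\widehat H_{i+1}+(1-\varpi)\widehat H_i\|_{B_R}+\|DU_t\|_{B_R}\le C\Sigma_i(R).
$$

Apply the interpolation inequality $\|D^2v\|_{B_R}\le C(\varepsilon^{-1}\|Dv\|_{B_R}+\varepsilon\|D^3v\|_{B_R})$ to $v=\bar V_{i+1}-\bar V_i=hU_t$. It shows that $\|J^2(\bar V_{i+1}-\bar V_i)\|_{B_R}\le C\varepsilon\Sigma_i(R)$. Consequently, for $t_i<t<t_{i+1}$,

$$
\|\mathscr H(t,\cdot,J^2U(t))-\widehat H_l\|_{B_R}\le C\varepsilon\Sigma_i(R),
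$$

and so $\|\mathcal R(U)(t)\|_{B_R}\le C\varepsilon\Sigma_i(R)$. Finally, $|D\mathcal R(U)|\le|DU_t|+C(1+|J^2U|+|D^3U|)$ almost everywhere. Now (3.13) proves (3.6). ∎

### 3.3. Convergence at and above the threshold

Let $\mathcal Pv=v_t+\mathcal M^+_{\lambda,\Lambda}(D^2v)+L|Dv|$. This operator is positively homogeneous and subadditive. For a cylinder $\Omega=(s_0,s_1)\times B(x_0,R)$, let $\partial'\Omega$ be the union of the lateral boundary and the face $t=s_1$.

We use the following maximum principle from [5], in the form of [12, Proposition 2.5] with time reversed. There is $p_0=p_0(d,\Lambda/\lambda)\in(1,d+1)$ such that, for $p_0\le r<\infty$,

$$
\sup_\Omega v\le\sup_{\partial'\Omega}v+C\|f\|_{L^r(\Omega)} \tag{3.14}
$$

whenever $v\in W^{1,2}_r(\Omega)\cap C(\overline\Omega)$, $f\ge0$ and $\mathcal Pv\ge-f$ almost everywhere. The constant depends on $r,\lambda,\Lambda,L$ and the size of $\Omega$.

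We need a version with mixed norms. Obtaining such estimates by interpolation is an idea of Nazarov [17]; we include the short argument.

**Lemma 3.7.** *Let $r=\max\{p_0,p\}$ and $q=p(r-1)/(p-1)$. For bounded $f$, (3.14) holds with $\|f\|_{L^r}$ replaced by $\|f\|_{L^p_tL^q_x}$. If $2p\ge d+1$, then $\gamma:=d(1/p-1/q)$ lies in $[0,1)$.*

*Proof.* Note that $q\ge r\ge p$. By homogeneity, assume $\|f\|_{L^p_tL^q_x}=1$. Put $k(t)=\|f(t)\|_{L^q}^p$, so that $\int k\,dt=1$. The function $\tilde v=v-\int_t^{s_1}k$ satisfies $\mathcal P\tilde v\ge-(f-k)^+$. Where $k(t)>0$,

$$
\int\big((f-k)^+\big)^rdx\le k^{r-q}\int f^qdx=k^{r-q+q/p}=k .
$$

Hence $\|(f-k)^+\|_{L^r}\le1$, and (3.14) for $\tilde v$ gives the first claim.

If $r=p$, then $\gamma=0$. Otherwise $r<d+1$, so $d/q>(p-1)/p$ and $\gamma<(d+1-p)/p\le1$. ∎

*Proof of Theorem 3.1.* We may assume $R\ge1$. Normalize the error and residual by

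$$
E=\frac{U-u^\star}{1+\mathcal E_h(V)},\qquad f=\frac{|\mathcal R(U)|}{1+\mathcal E_h(V)}.
$$

Assumption 2.2 gives $\mathcal P(\pm E)+L|E|\ge-f$.

*Two preliminary bounds.* On unit balls, the Gagliardo–Nirenberg inequality reads $\|v\|_{L^q}\le C\|v\|_{L^p}^{1-\gamma}\|v\|_{W^{1,p}}^\gamma$. Together with Hölder's inequality in time and (3.6), it gives

$$
\|f\|_{L^p(\tau,T;L^q(B(x_0,1)))}\le Ch^{\theta_0}e^{C|x_0|^2},\qquad\theta_0=(1-\gamma)/2>0. \tag{3.15}
$$

Proposition 3.6 also bounds $U$ and $DU$ in $W^{1,2}_p$. By the trace theorem [15, Chapter II, Lemma 3.4], it bounds $U(t)$ in $B^{3-2/p}_{p,p}$ on unit balls, uniformly for $t\in[\tau,T]$. This space embeds in $L^\infty$ because $3p=2p+p>d+2$. Hence, for some $C_0,\kappa>0$,

$$
|E(t,x)|\le C_0e^{\kappa|x|^2},\qquad\tau\le t\le T. \tag{3.16}
$$

*Propagation from the terminal time.* We claim that, for some $C$ and $\theta\in(0,\theta_0]$,

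$$
|E(t,x)|\le Ch^\theta e^{C|x|^2} \tag{3.17}
$$

on $[\tau,T]\times\mathbb R^d$. It holds at $t=T$, since $|\bar g-g|\le Ch^{3/2}$. Suppose it holds at a time $s_1\in(\tau,T]$. We extend it, with new $C$ and $\theta$, to $[s_0,s_1]$, where $s_0=\max\{\tau,s_1-\delta\}$. The length $\delta$ will depend only on $\kappa,d,\Lambda,L$, so finitely many steps prove the claim.

On this slab, define

$$
\Xi(t,x)=\exp\Big(2\kappa\Big(1+\frac{s_1-t}\delta\Big)(1+|x|^2)\Big).
$$

Then $\Xi_t=-2\kappa\delta^{-1}(1+|x|^2)\Xi$, while $|J^2\Xi|\le C(1+|x|^2)\Xi$ with $C$ independent of $\delta$. Put $C'=2d\Lambda+3L$. Choose $\delta$ so small that $\mathcal P\Xi+L\Xi\le0$ and $C'\delta\le\frac12$.

For a small $\iota>0$, let $R_h^2=\iota\log(1/h)$, and set

$$
M=\sup_{[s_0,s_1]\times\mathbb R^d}\big(|E|-C_0h^{\kappa\iota}\Xi\big).
$$

By (3.16), the expression in parentheses is nonpositive for $|x|\ge R_h$. If $M>0$, it is therefore attained at a point $(\hat t,x_0)$ with $|x_0|<R_h$. With the sign of $E(\hat t,x_0)$, define

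$$
v=\pm E-C_0h^{\kappa\iota}\Xi-M|x-x_0|^2-C'M(s_1-t)
$$

on $\Omega=(s_0,s_1)\times B(x_0,1)$. Subadditivity gives

$$
\mathcal Pv\ge-f-L|E|+LC_0h^{\kappa\iota}\Xi+LM\ge-f .
$$

Moreover, $v\le0$ on the lateral boundary, $v\le|E|$ at $t=s_1$, and $v(\hat t,x_0)\ge M/2$. Lemma 3.7, (3.15) and the bound at $s_1$ yield

$$
M\le Ch^\theta e^{CR_h^2}=Ch^{\theta-C\iota},
$$

with $C$ independent of $\iota$. Choose $\iota$ with $C\iota\le\theta/2$. Since $|E|\le M^++C_0h^{\kappa\iota}\Xi$, (3.17) holds on the slab.

*Derivatives at the nodes.* For $0<s\le1$,

$$
\|J^2v\|_{B_R}\le C\big(s^{-2}\|v\|_{B_R}+s\|D^3v\|_{B_R}\big).
$$

Take $v=\bar V_i-u^\star(t_i)$ and $s=h^{\theta/3}$, and use (3.17), (3.11) and (3.9). The last two estimates also bound $\|J^2(V-\bar V)\|_{h,Q}$ by $Ch^{1/2}(1+\mathcal E_h(V))$. This proves (3.1) with exponent $\theta/3$. ∎

### 3.4. Failure below the threshold

We place a small oscillating source where the singular solution has diffusivity of order $\Lambda$. The classical solution has diffusivity $\frac12$ there. It must oscillate more strongly to balance the source, and so pays a larger penalty.

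To bound the loss of a singular function, we average over shifts of the time grid. Define the seminorm

$$
[v]_h=h^{-3/2}\Big(\frac1N\sum_{i<N}\int_0^1\mathbb E\big|\mathcal Z_hv(t_i+sh,X_i,\Delta X_i)\big|^pds\Big)^{1/p}.
$$

If $v$ is supported in $Q_*$ and $h\le T/16$, only nodes with $t_i\ge T/8$ contribute. The upper bound in (2.2) and (2.6) then give

$$
[v]_h\le C_2\big(\|D^3v\|_{L^p}+\|Dv_t\|_{L^p}+h^{-1/2}\omega_p(v,h)\big), \tag{3.18}
$$

with $C_2$ independent of the equation.

**Lemma 3.8.** *The function $w$ of Proposition 3.4 satisfies $\limsup_{h\to0}[w]_h<\infty$.*

*Proof.* Choose $\chi,\tilde\chi\in C_c^\infty(Q_*)$ with $\chi=1$ near $S$ and $\tilde\chi=1$ near $\operatorname{supp}\chi$. The function $(1-\chi)w$ has bounded derivatives, so (2.6) with $m=\infty$ bounds its seminorm.

Put $\tilde w=\tilde\chi w$. Interpolation between first and third derivatives gives

$$
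\|D^2\tilde w(\cdot+r,\cdot)-D^2\tilde w\|_{L^p}\le Cr^{1/2}\big(\|D\tilde w_t\|_{L^p}+\|D^3\tilde w\|_{L^p}\big).
$$

Since $(\chi w)_t=\chi_t\tilde w-\chi F_\Lambda(D^2\tilde w)$ and $F_\Lambda$ is Lipschitz, we get $\omega_p(\chi w,h)\le Ch^{1/2}$. Now apply (3.18) to $\chi w$. ∎

*Proof of Theorem 3.2.* *Choice of the operator.* Let $p'=p/(p-1)$. Fix a nonzero, nonnegative $\phi_0\in C_c^\infty(\mathbb R^{d+1})$ and put

$$
C_3=\|\phi_0\|_{L^p}\|\phi_0\|_{L^{p'}}/\|\phi_0\|_{L^2}^2 .
$$

This ratio is invariant under translations and dilations. Take $\Lambda$ large enough for Proposition 3.4 and such that

$$
\Lambda\ge8\sqrt d\,\Theta\,C_1C_2C_3. \tag{3.19}
$$

Write $F=F_\Lambda$. By part 3 of the proposition, there are a unit vector $\xi$ and a cylinder $O$ with $\overline O\subset Q_*\setminus S$ such that

$$
a_\xi:=F'(D^2w):\xi\xi^\top\ge\Lambda/2\quad\text{on }O .
$$

Let $\phi$ be a translated and dilated copy of $\phi_0$ supported in $O$. From now on, constants may depend on $\Lambda,\Theta,w,\phi$, but not on $n$ or $h$.

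*The sources and the classical solutions.* Set

$$
s_n=\sin(n\,\xi\cdot x),\qquad o_n=n^{-5/2}\phi s_n,\qquad w_n=w+o_n .
$$

Define $f_n=-\partial_to_n-F(D^2w_n)+F(D^2w)$ on $O$ and $f_n=0$ elsewhere. Then $f_n\in C_c^\infty(O)$, and $w_n$ solves (3.3) off $S$. Since $D^2o_n=-n^{-1/2}\phi s_n\xi\xi^\top+O(n^{-3/2})$, we have

$$
|f_n-n^{-1/2}a_\xi\phi s_n|\le Cn^{-1},\qquad|Df_n|\le Cn^{1/2},\qquad|\partial_tf_n|\le C. \tag{3.20}
$$

By interpolation, $\|f_n\|_{C_b^{1/8,1/4}}\le Cn^{-1/4}$.

Let $u_n^\star\in C_b^\infty$ solve $u_t+\frac12\Delta u+f_n=0$ with $u(T)=0$. The Schauder estimate for the heat equation gives $\|J^2u_n^\star\|_\infty\le Cn^{-1/4}$. For large $n$, therefore, $D^2u_n^\star\preceq I$, and $u_n^\star$ solves (3.3). Assumption 2.2 holds with $K$ independent of $n$. This proves part 1.

*A competitor.* For almost every $s\in(0,1)$, none of the times $t_i+sh$ lies in $\mathcal C$. The layers $w_n(t_i+sh,\cdot)$ are then smooth with bounded derivatives, and the last one vanishes. They form an output, whose driver is

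$$
H_i=-\partial_tw_n(t_i+sh)+f_n(t_i)-f_n(t_i+sh).
$$

Its residual thus differs from $\mathcal Z_hw_n(t_i+sh,\cdot,\cdot)$ by at most $Ch^2$. Averaging over $s$ and using Lemma 3.8 and (3.18), we obtain for small $h$

$$
\mathcal E_h^*\le[w]_h+[o_n]_h+Ch^{1/2}\le C_2n^{1/2}\|\phi\|_{L^p}+C .
$$

Let $V^h$ be $\Theta$-minimizers, with reconstructions $U$. For large $n$ and small $h$, (2.5) gives $\mathcal E_h(V^h)\le2\Theta C_2n^{1/2}\|\phi\|_{L^p}$. By (3.7) and (3.5),

$$
\|D^3U\|_{L^p(O)}\le2\Theta C_1C_2n^{1/2}\|\phi\|_{L^p},\qquad\|J^2U\|_{L^p(O)}\le Cn^{1/2}. \tag{3.21}
$$

By (3.6), $\mathcal R(U)\to0$ in $L^p(O)$ as $h\to0$ with $n$ fixed.

*Testing against the oscillation.* We estimate the three terms of

$$
\int_O\mathcal R(U)\phi s_n=\int_O\big(f_n+U_t+F(D^2U)\big)\phi s_n .
$$

First, (3.20) and $s_n^2=\frac12(1-\cos(2n\,\xi\cdot x))$ give

$$
\int_Of_n\phi s_n\ge\frac\Lambda4n^{-1/2}\|\phi\|_{L^2}^2-Cn^{-1}.
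$$

Second, integrating by parts once in $t$ and twice in the direction $\xi$ gives

$$
\Big|\int_OU_t\phi s_n\Big|=n^{-2}\Big|\int_O\partial_\xi^2(U\phi_t)s_n\Big|\le Cn^{-3/2}.
$$

For the third term, let $O_h=\{(t,x)\in O:|D^2U|>1\}$. Outside $O_h$ we have $F'(D^2U)=\frac12I$. One integration by parts, Hölder's inequality, (3.21) and (3.19) yield

$$
\begin{aligned}
\Big|\int_OF(D^2U)\phi s_n\Big|&\le\frac1n\int_O\big(\phi\,|F'(D^2U)|\,|D^3U|+C|D^2U|\big)\\
&\le\frac{\sqrt d}{2n}\|D^3U\|_{L^p(O)}\|\phi\|_{L^{p'}}+Cn^{-1/2}|O_h|^{1/p'}+Cn^{-1}\\
&\le n^{-1/2}\Big(\frac\Lambda8\|\phi\|_{L^2}^2+C|O_h|^{1/p'}\Big)+Cn^{-1}.
\end{aligned}
$$

The sum of the three terms tends to zero with $h$. Multiplying by $n^{1/2}$, we find

$$
\frac\Lambda8\|\phi\|_{L^2}^2\le C\liminf_{h\to0}|O_h|^{1/p'}+Cn^{-1/2}.
$$

So $\liminf_h|O_h|$ is bounded below uniformly for large $n$. Since $D^2u_n^\star\to0$ uniformly, there is $c'>0$ such that, for all large $n$,

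$$
\liminf_{h\to0}\|D^2(U-u_n^\star)\|_{L^p(O)}\ge c'.
$$

*Return to the grid.* For fixed $n$, $D^3(U-u_n^\star)$ is bounded in $L^p(O)$. Interpolation therefore shows that $\liminf_h\|U-u_n^\star\|_{L^p(O)}>0$ as well. Because $\overline O\subset Q_*$ and $u_n^\star$ is smooth,

$$
\|D^k(U-u_n^\star)\|_{L^p(O)}\le C\|D^k(V^h-u_n^\star)\|_{h,Q_*}+o(1),\qquad k=0,2,
$$

as $h\to0$. This proves (3.4), after discarding finitely many $n$. ∎

## 4. Conclusions

The quadratic correction replaces a Hessian penalty of order one by a third-derivative penalty of order $h$. For the squared loss in dimensions $d\le3$, that penalty alone forces convergence for every uniformly parabolic equation with a regular solution. From dimension four on, it can favor a wrong solution. Raising the exponent to $p\ge(d+1)/2$ restores convergence, and no smaller exponent does so for all equations.

The results have limits. The error bound is local, excludes the initial time, and has a nonexplicit rate. The counterexample uses a large ellipticity ratio and is asymptotic in $h$, so it does not conflict with the experiments in [23]. It also uses the fact that global training can accept a cost at one time in exchange for a saving at another. Backward regression cannot make that exchange, and Theorem 3.2 does not address it. Theorem 3.1 does apply to its outputs whenever their total loss is $O(h^{p/2})$.

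## Appendix A. Construction of the singular solution

We prove Proposition 3.4. Since $2p<d+1$ and $p>1$, we have $d\ge2$ and $p<d$. Choose $0<\beta<\sigma<\frac12$ so close to $\frac12$ that

$$
1-\sigma+\frac{d-p}2-p(1-\beta)>0,\qquad1-\sigma+\frac d2-2p(1-\beta)>0. \tag{A.1}
$$

This is possible because both expressions tend to $(d+1-2p)/2$. Put $\alpha=\sigma-\beta$.

Let $\mathcal C\subset[T/3,2T/3]$ be the two-piece self-similar Cantor set of dimension $\sigma$ that contains both endpoints. Let $\mathfrak m$ be its natural probability measure. An interval of radius $r$ has mass at most $Cr^\sigma$. It has mass at least $cr^\sigma$ if it is centered in $\mathcal C$ and $r\le2T$. Set

$$
\delta(t)=\operatorname{dist}(t,\mathcal C),\qquad\varrho(t,x)=\delta(t)+|x|^2 .
$$

Then $|\{\delta\le r\}|\le Cr^{1-\sigma}$ for $r\le1$.

### A.1. An explicit subsolution

**Lemma A.1.** *There are $c>0$, $0<\lambda_0<\Lambda_0$ and a function $\psi$ on $\mathbb R^{d+1}$, radial in $x$ and of class $C^{1,2}$ off $S$, such that*

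$$
\psi_t+\mathcal M^+_{\lambda_0,\Lambda_0}(D^2\psi)\ge c\varrho^{\beta-1}\quad\text{on }([-T,T]\times\mathbb R^d)\setminus S, \tag{A.2}
$$

$$
|\psi(t,x)-\psi(t',x')|\le C\big(|t-t'|+|x-x'|^2\big)^\beta. \tag{A.3}
$$

*Moreover, $\psi(T/3,0)>0$, and $\psi<0$ if $t\ge2T/3$ or if $|x|$ is large.*

*Proof.* *The time profile.* For $y\ge0$, let

$$
\Pi(t,y)=\int\frac{s-t}{((s-t)^2+y^2)^{(1+\alpha)/2}}\,\mathfrak m(ds).
$$

The integrand is dominated by $|s-t|^{-\alpha}$, and $\alpha<\sigma$. Hence $\Pi$ is bounded, and continuous in $y\ge0$ for each $t$. Also $\Pi(T/3,0)>0$, and $\Pi<0$ for $t\ge2T/3$.

The $k$th derivatives of the integrand are bounded by $C(|s-t|+y)^{-\alpha-k}$. Summation over dyadic distances gives $|\nabla^k\Pi|\le C(\delta+y)^{\beta-k}$ for $k=1,2$. Thus $\psi_0(t,x)=\Pi(t,|x|^2)$ is smooth off $S$, with

$$
|\partial_t\psi_0|+|D^2\psi_0|\le C\varrho^{\beta-1},\qquad|D\psi_0|\le C\varrho^{\beta-1/2}. \tag{A.4}
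$$

Direct differentiation gives

$$
\Pi_t(t,y)=\int\frac{\alpha(s-t)^2-y^2}{((s-t)^2+y^2)^{(3+\alpha)/2}}\,\mathfrak m(ds).
$$

If $\delta(t)>0$ and $y\le\alpha\delta(t)$, this integrand is at least $c|s-t|^{-1-\alpha}$. Integrating over the points within $\delta(t)$ of a nearest point of $\mathcal C$, we obtain

$$
\partial_t\psi_0\ge c_0\delta^{\beta-1}\quad\text{if }|t|\le T,\ \delta(t)>0\text{ and }|x|^2\le\alpha\delta(t). \tag{A.5}
$$

*The cusp.* Let $\Upsilon(x,r)=(|x|^4+r^2)^{\beta/2}$. By homogeneity,

$$
|\Upsilon_r|+|D^2\Upsilon|\le C(|x|^2+|r|)^{\beta-1},\qquad|D\Upsilon|\le C(|x|^2+|r|)^{\beta-1/2}.
$$

At $r=0$, the second derivative of $-\Upsilon$ in the direction $\hat x=x/|x|$ is $2\beta(1-2\beta)|x|^{2\beta-2}$. By continuity and homogeneity, there is $\epsilon_0\in(0,1)$ such that it is at least half of this for $|r|\le\epsilon_0|x|^2$.

On each bounded gap $(t',t'')$ of $\mathcal C$, set $\tilde\delta(t)=(t-t')(t''-t)/(t''-t')$. Elsewhere set $\tilde\delta=\delta$. Then $\delta/2\le\tilde\delta\le\delta$, $\tilde\delta$ is $1$-Lipschitz, and $\tilde\delta^2\in C^1$. For $A>0$ and $0<\epsilon\le\alpha\epsilon_0$, define

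$$
\psi(t,x)=\psi_0(t,x)-A\,\Upsilon\big(x,\epsilon\tilde\delta(t)\big).
$$

This function is $C^{1,2}$ off $S$ and has the stated signs.

*Away from the axis.* Suppose $|x|^2>\alpha\delta$. By (A.4), we can fix $A$, independently of $\epsilon$, so that $D^2\psi:\hat x\hat x^\top\ge|x|^{2\beta-2}$. We also have $|\psi_t|+|D^2\psi|\le C|x|^{2\beta-2}$. Use the matrix $\lambda_0I+(\Lambda_0-\lambda_0)\hat x\hat x^\top$ in the definition of $\mathcal M^+$. Then (A.2) holds in this region for a sufficiently large $\Lambda_0$ and every $\lambda_0\le1$.

*Near the axis.* Suppose $|x|^2\le\alpha\delta$ and $\delta>0$. By (A.5),

$$
\psi_t\ge(c_0-CA\epsilon^\beta)\delta^{\beta-1},\qquad|D^2\psi|\le C_\epsilon\delta^{\beta-1}.
$$

Fix $\epsilon$ with $CA\epsilon^\beta\le c_0/2$. Since $\mathcal M^+_{\lambda_0,\Lambda_0}(D^2\psi)\ge\lambda_0\Delta\psi$, a sufficiently small $\lambda_0$ gives (A.2) here too.

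*Hölder continuity.* For $x\ne0$ we have $|D\psi|\le C|x|^{2\beta-1}$ and $|\psi_t|\le C|x|^{2\beta-2}$. Radial integration gives (A.3) for $t=t'$. To compare two times, first increase the radius by $|t-t'|^{1/2}$, then integrate $\psi_t$, and then return. Each step costs at most $C|t-t'|^\beta$. ∎

### A.2. Passage to an exact solution

*Proof of Proposition 3.4.* *The obstacle.* Let $\Lambda\ge\max\{1,\Lambda_0/(2\lambda_0)\}$ and $F=F_\Lambda$. Set $\psi_1(t,x)=A'\psi(t,\sqrt{2\lambda_0}\,x)$. The set $\{\psi_1>0,\ t\ge-T\}$ is bounded. By (A.2) and (3.2), a sufficiently large $A'$ gives $\partial_t\psi_1+F(D^2\psi_1)\ge0$ on this set, off $S$. Define

$$
\Psi(t,x)=\psi_1^+(\max\{t,-T\},x).
$$

This function is bounded and radial, satisfies (A.3), and vanishes for $t\ge2T/3$.

It is also a viscosity subsolution of $v_t+F(D^2v)=0$ on $\mathcal O=\{t>-T\}\setminus S$. Where $\Psi>0$, it is a classical subsolution. Where $\Psi=0$, a test function touching from above has a local minimum, and $F\ge0$ on nonnegative matrices.

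*The least supersolution.* Let $w$ be the infimum of all bounded continuous viscosity supersolutions on $\mathbb R^{d+1}$ that lie above $\Psi$. Smooth bounded nonincreasing functions of $t$ are supersolutions. Hence $w$ is bounded and vanishes for $t>2T/3$. Also $w(T/3,0)>0$.

Spatial rotations, translations and addition of constants preserve supersolutions. Therefore $w$ is radial and inherits (A.3) from $\Psi$.

By Perron's method [4, Lemmas 4.2 and 4.4], $w$ is a supersolution everywhere and a subsolution on $\{w>\Psi\}$. At a point of $\mathcal O$ where $w=\Psi$, any test function touching $w$ from above also touches $\Psi$ from above. So $w$ is a viscosity solution on all of $\mathcal O$.

*Second derivatives.* The parabolic Evans–Krylov theorem [22] bounds the interior $C^{1+\gamma/2,2+\gamma}$ norm of a viscosity solution, modulo constants, by its oscillation. It applies, for some $\gamma>0$, because $F$ is convex and uniformly elliptic with $F(0)=0$. Since $F$ is smooth, Schauder estimates then bound all higher derivatives. This proves part 1.

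Let $t_0\ge0$ and $\varrho_0=\varrho(t_0,x_0)>0$. The cylinder $[t_0,t_0+\varrho_0/16)\times B(x_0,\sqrt{\varrho_0}/4)$ avoids $S$. By (A.3), the oscillation of $w$ on it is at most $C\varrho_0^\beta$. The Evans–Krylov constant depends only on $d$ and the ellipticity bounds, so rescaling gives

$$
|w_t|+|D^2w|\le C\varrho^{\beta-1},\qquad|Dw|\le C\varrho^{\beta-1/2}\qquad(t\ge0). \tag{A.6}
$$

*Third derivatives.* The Schauder constants are not uniform under this rescaling, so we use radial symmetry instead. Write $w=W(t,r)$ with $r=|x|$. The equation becomes

$$
W_t+\Phi(W_{rr})+(d-1)\Phi(W_r/r)=0. \tag{A.7}
$$

Hence $z=W_t$ solves

$$
z_t+\Phi'(W_{rr})z_{rr}+(d-1)\Phi'(W_r/r)\,r^{-1}z_r=0 .
$$

We use Kruzhkov's one-dimensional gradient estimate [13]. If a smooth function solves $z_t+a_1z_{rr}+b_1z_r=0$ on $[0,1)\times(-1,1)$, with $\frac12\le a_1\le\Lambda$ and $|b_1|\le d\Lambda$, then $|z_r(0,0)|\le C(d,\Lambda)\sup|z|$. No modulus of continuity of the coefficients enters.

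Apply it after rescaling on $[t_0,t_0+r_0^2/16)\times(3r_0/4,5r_0/4)$. On this rectangle, $\varrho$ is at least half its value at $(t_0,r_0)$. With (A.6), we get $|W_{tr}|\le Cr^{-1}\varrho^{\beta-1}$.

Next, $(W_r/r)_r=(W_{rr}-W_r/r)/r$ satisfies the same bound by (A.6). Differentiating (A.7) in $r$ and using $\Phi'\ge\frac12$ gives it for $W_{rrr}$ as well. Thus

$$
|Dw_t|+|D^3w|\le C|x|^{-1}\varrho^{\beta-1}\qquad(t\ge0,\ x\ne0). \tag{A.8}
$$

*Integrability.* Since $p<d$, for $0<s\le1$ we have

$$
\int_{\{s/2<\varrho\le s\}}|x|^{-p}\varrho^{p(\beta-1)}\,dt\,dx\le Cs^{1-\sigma+(d-p)/2-p(1-\beta)},
$$

$$
\int_{\{s/2<\varrho\le s\}}\varrho^{2p(\beta-1)}\,dt\,dx\le Cs^{1-\sigma+d/2-2p(1-\beta)}.
$$

By (A.1), both bounds are summable over dyadic $s$. Almost every line parallel to a coordinate axis misses $S$. The pointwise derivatives in (A.6) and (A.8) are therefore weak derivatives on $Q_*$. This proves part 2.

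*A large eigenvalue.* Suppose that $D^2w\preceq2I$ on $Q_*\setminus S$. Then $F(D^2w)-\frac12\Delta w$ is bounded there, so $w_t+\frac12\Delta w\in L^\infty(Q_*)$. Interior estimates for the heat equation give $w\in W^{1,2}_r$ near $S$ for every finite $r$.

By (3.2), $w_t+\mathcal M^+_{1/2,\Lambda}(D^2w)\ge0$ almost everywhere in $\{t>0\}$. For $s>0$, apply (3.14) with $f=0$ to

$$
w-s\big(|x|^2+2d\Lambda(T-t)\big)
$$

on $(0,T)\times B_R$, with $R$ so large that this function is negative on the lateral boundary. Letting $s\to0$ gives $w\le0$ on $(0,T)\times\mathbb R^d$. This contradicts $w(T/3,0)>0$ and proves part 3. ∎
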